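# Linear Optimal Control Problems on Which No Algorithm Converges Strongly

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint aggregation solves convex control problems without constraint qualifications, but in general it guarantees only weak convergence to the solution set. We show that neither "weak" nor "set" can be removed by changing the method. This holds already for finite-dimensional linear systems on $[0,1]$ with constant rational coefficients, linear cost, and box constraints on the state and the control.

One such problem has exactly one optimal control, and no deterministic algorithm generates a sequence converging to it in $\mathcal L^2$, or even in measure. When its initial state varies along an arc of a parabola, the solution remains unique and admits no regularizing algorithm in the sense of Tikhonov, computable or not. In a second problem no deterministic algorithm generates a sequence converging weakly to any solution. For every feasible problem of this class, two successive limits give strong convergence.

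**Key Words:** Constraint aggregation, optimal control, continuous linear programming, strong convergence, regularization, computability.

## 1 Introduction

Convex problems with infinitely many constraints often have no Lagrange multipliers. The constraint aggregation method of Kryazhimskii and Ruszczyński [13], which extends the finite-dimensional method of [9], does not need them. The price is the form of the convergence theorem: the iterates approach the solution *set*, and they do so in the *weak* topology. Convergence in norm is obtained in [13] under strong convexity. In optimal control the difference matters, because weakly convergent controls may oscillate forever.

The usual remedy is to add a quadratic term to the cost and to let its weight decrease slowly [2, 19, 20]; see [12] for regularization under state constraints. The admissible speed of the decrease is normally derived from a multiplier or from an error bound for the constraints. This leaves a basic question. Is there a method which, like aggregation, needs no constraint qualification, but converges strongly, or at least converges to a point?

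We answer both parts in the negative for the simplest class treated in [13]: time-invariant linear systems with linear cost and polyhedral constraints. These are continuous linear programs of Bellman's type [4]. An *algorithm* will mean a deterministic computer program with unlimited time and memory.

1. There is a problem with rational data and a **unique** solution to which no algorithm converges in measure (Theorem 7.1).
2. For the same system, with the initial state depending on one real parameter, the unique solution is **not regularizable** in $\mathcal L^2$ (Theorem 7.1). This statement involves no model of computation.
3. There is a feasible problem with rational data on which no algorithm converges **even weakly** to any solution (Theorem 8.1).

In the first and third results a single problem, described by finitely many integers, defeats all algorithms, including those designed for it. Thus no implementation of aggregation, penalization, multiplier methods or discretization has these convergence properties in general, whatever rule selects its parameters. The examples have large dimension and no Lagrange multipliers. Theorem 3.1 shows that the latter is unavoidable.

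Earlier negative results known to us concern exact decisions or error control. Decidability of reachability for linear systems is studied in [7], and the impossibility of error control for finite convex programs with inexact input in [3]. Closest to our work is that of Neumann [15], who shows that a computable nonexpansive map in a Hilbert space may have fixed points but no computable ones. In his setting Halpern's iteration still converges strongly, and only the rate is lost. In our examples convergence itself is impossible. In the language of [6], two limits are necessary and sufficient. For a narrower class of continuous linear programs with constant coefficients, a simplex-type algorithm is available [17].

The constructions borrow several ideas. Simulation of machines by piecewise linear recurrences comes from [11, 18], and simulation of circuits by linear programs from [8]. The recurrences of section 4 are the linear constraint loops surveyed in [5]. The clock of section 5 is a rational variant of Fuller's chattering [10]. Nested accumulations of switching times were used for nonconvex hybrid systems in [1]. The oscillation of section 7 is the cubic Euler spline of the Landau–Kolmogorov inequality [16]. The link between regularizability and Baire classes is due to Vinokurov [21]. Apart from the universality of counter machines [14], we prove everything that we use from these sources.

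Section 2 contains the definitions, and section 3 the positive results. Sections 4–6 build a control system which checks infinitely many infinite lists of inequalities in unit time. Sections 7 and 8 contain the main theorems.

We write $\|\cdot\|$ for the $\mathcal L^2$ norm, $\|\cdot\|_\infty$ for the maximum norm, $\mathbf 1$ for a vector of ones, and $\sigma^+$ for the coordinatewise positive part of a vector $\sigma$.

## 2 Problem setting. Preliminaries

Let $x=(y,v)$, where $y$ is an absolutely continuous state and $v$ is a measurable control, both finite-dimensional. We consider the problem

$$\min\ f(x)=\int_0^1\langle c,x(t)\rangle\,dt, \tag{2.1}$$

$$\dot y(t)=Cy(t)+Dv(t)\quad\text{for a.a. }t\in[0,1],\qquad y(0)=y_0, \tag{2.2}$$

$$x(t)\in M\quad\text{for a.a. }t\in[0,1], \tag{2.3}$$

where $M$ is a polytope, that is, a bounded polyhedron. The problem is *rational* if $c,C,D,y_0$ and the inequalities defining $M$ are rational. A pair satisfying (2.2)–(2.3) is a *feasible process*.

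Let $\mathcal X$ be the $\mathcal L^2$ space of pairs $(y,v)$, and let $X\subset\mathcal X$ be defined by (2.3). Condition (2.2) reads $Ax=y_0$, where

$$(Ax)(t)=y(t)-\int_0^t\big(Cy(s)+Dv(s)\big)\,ds .$$

The feasible set is convex and weakly compact. If it is nonempty, so is the solution set $X^*$. We denote the optimal value by $f^*$ and the solution of least norm by $x^\dagger$. A bounded sequence *converges weakly to $X^*$* if all its weak cluster points belong to $X^*$.

A finite or infinite list is *enumerable* if some program prints it. A sequence of functions is *computable* if it is an infinite enumerable list of step functions with rational values and breakpoints. A real number is *computable* if a program approximates it to any requested accuracy. We number all programs $1,2,\dots$, and recall that one program can simulate all of them in parallel.

**Remark 2.1.** Suppose that a method, applied to a fixed problem, has iterates $x^k$ which a program can calculate to any requested accuracy in $\mathcal X$. Rounding $x^k$ within $2^{-k}$ gives a computable sequence with the same limits. The use of step functions is therefore no restriction.

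Suppose next that the problem depends on $a\in[0,1]$ and has a unique solution $x^*(a)$. A *regularizing algorithm* [19] is a family of arbitrary maps $R_\delta:[0,1]\to\mathcal X$, $\delta>0$, such that

$$\lim_{\delta\to0}\ \sup_{|a'-a|\le\delta}\|R_\delta(a')-x^*(a)\|=0\quad\text{for every }a\in[0,1]. \tag{2.4}$$

No uniformity in $a$ is required.

We shall describe systems by listing states, controls and linear constraints. The derivative of every state is counted among the controls, so $C=0$ and $D$ is a coordinate projection. Initial values are zero unless specified. We bound all controls in absolute value by a large integer $L$. We bound all states by $2L$, which is redundant because the initial values will not exceed $L$.

We shall often use *conditional constraints*. Suppose that the constraints already imposed force a variable $\chi$ to take only the values $0$ and $1$. For an affine function $\ell$ of the variables, the requirement "$\ell\le0$ whenever $\chi=1$" is then equivalent to the linear inequality

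$$\ell\le L'(1-\chi), \tag{2.5}$$

where $L'$ is a rational upper bound of $\ell$ on the bounding box.

**Remark 2.2.** Every problem can be rewritten so that $M$ is the cube $\{\|x\|_\infty\le1\}$. First scale the variables so that $M$ lies in this cube. All new variables below are also confined to $[-1,1]$.

Add a state $e$ with $\dot e=e+v_0$, $e(0)=1$. Since $(e-1)^{\textstyle\cdot}\ge e-1$ and $e\le1$, we have $e\equiv1$. Constant terms may therefore be used in the dynamics. Now replace each inequality $\ell\le0$ of $M$, where $|\ell|\le L'$ on the cube, by two new states and three new controls:

$$\dot e_\pm=\pm\big(\ell+L'(1+v_1)\big)+1+v_\pm,\qquad e_\pm(0)=1 .$$

The sum $e_++e_-$ is nondecreasing and at most $2$. Hence $e_\pm\equiv1$, $v_\pm=-1$ and $\ell=-L'(1+v_1)\le0$. Each old feasible process has exactly one feasible extension. Consequently, Theorems 7.1 and 8.1 remain true with box constraints.

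## 3 Convergent methods

We first record what can be achieved. Part (i) below is an effective counterpart of [13, Theorem 4.2(i)]. Parts (ii) and (iii) use the standard arguments of regularization.

**Theorem 3.1.** *Let the problem (2.1)–(2.3) be rational and feasible. Then:*

(i) *some computable sequence converges weakly to $X^*$;*

(ii) *some computable double sequence satisfies $\lim_{l\to\infty}\lim_{k\to\infty}x^{l,k}=x^\dagger$, both limits being strong;*

(iii) *if $f^*$ is computable, some computable sequence converges strongly to $x^\dagger$. This is the case if, for some $\mu\ge0$,*

$$f^*\le f(x)+\mu\|Ax-y_0\|_\infty\quad\text{for all }x\in X, \tag{3.1}$$

*and in particular if the constraint $Ax=y_0$ has a Lagrange multiplier in $(\mathcal L^\infty)^*$.*

**Proof.** Let $\Lambda$ be a rational bound of $\|Cy+Dv\|_\infty$ on $M$. Let $F_k$ consist of those $x\in X$ which are constant on the dyadic intervals of length $2^{-k}$ and satisfy $\|Ax-y_0\|_\infty\le2\Lambda2^{-k}$. This is a finite-dimensional rational polytope. Every weak cluster point of a sequence $x^k\in F_k$ is feasible.

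Averaging a feasible process over these intervals changes both $y$ and the integral term of $Ax$ by at most $\Lambda2^{-k}$. It therefore gives an element of $F_k$ with the same cost and no larger norm. All minimizers below solve rational linear or strictly convex quadratic programs, and can be calculated exactly.

(i) Let $x^k$ minimize $f$ over $F_k$. Then $f(x^k)\le f^*$, so all weak cluster points are optimal.

(ii) Put $f_l=f+\|\cdot\|^2/l$. Let $x^{l,k}$ and $x^l$ minimize $f_l$ over $F_k$ and over the feasible set, respectively. From $f_l(x^{l,k})\le f_l(x^l)$ we obtain first that $x^{l,k}\to x^l$ weakly, and then that $\limsup_k\|x^{l,k}\|\le\|x^l\|$. Thus the convergence is strong. Similarly, $f_l(x^l)\le f_l(x^\dagger)$ gives $\|x^l\|\le\|x^\dagger\|$ and $f(x^l)\to f^*$. Hence $x^l\to x^\dagger$ weakly, and therefore strongly.

(iii) Calculate rational numbers $\bar f_k\ge f^*$ tending to $f^*$, and minimize the norm over $F_k\cap\{f\le\bar f_k\}$. The minimizers have norm at most $\|x^\dagger\|$, and their weak cluster points are optimal. Hence they converge strongly to $x^\dagger$. Under (3.1), the sequence from (i) satisfies $0\le f^*-f(x^k)\le2\mu\Lambda2^{-k}$, so $f^*$ is computable. □

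## 4 Constraints in discrete time

Let $\Gamma_0\subset\mathbb R^N$ and $\Gamma\subset\mathbb R^N\times\mathbb R^N$ be rational polytopes. A *chain* is a sequence $\xi_0,\xi_1,\dots$ such that

$$\xi_0\in\Gamma_0,\qquad(\xi_j,\xi_{j+1})\in\Gamma\quad\text{for all }j\ge0 .$$

Although these conditions are convex, they can enforce a nonlinear recurrence.

**Lemma 4.1.** *Let $W$, $b$ and $\bar\sigma_0$ be rational. Assume that the sequence $\bar\sigma_{j+1}=W\bar\sigma_j^++b$ is bounded and that no $\bar\sigma_j$ has a zero coordinate. Then there are rational polytopes $\Gamma_0,\Gamma$ with exactly one chain, and a fixed block of coordinates of its $j$th term equals $\bar\sigma_j^+$.*

**Proof.** Choose a rational $\delta\in(0,1)$ such that $\delta\|W^Tp\|_\infty\le\|p\|_\infty/4$ for all $p$. Let $\xi_j=(\sigma_j,\eta_j,p_j,\gamma_j)$, where $\gamma_j$ is a scalar, and write $\pi_j=\mathbf 1+\delta W^Tp_{j+1}$. Impose the linear constraints

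$$\sigma_0=\bar\sigma_0,\qquad\gamma_0=\langle p_0,\bar\sigma_0\rangle,$$

$$\eta_j\ge0,\qquad\eta_j\ge\sigma_j,\qquad\sigma_{j+1}=W\eta_j+b,$$

$$0\le p_j\le2\cdot\mathbf 1,\qquad p_j\le\pi_j,\qquad\gamma_j=\langle\mathbf 1,\eta_j\rangle+\delta\big(\gamma_{j+1}-\langle p_{j+1},b\rangle\big).$$

They imply that all coordinates of $\pi_j$ lie in $[1/2,3/2]$.

Let $P_j$ be the diagonal matrix with ones at the positive coordinates of $\bar\sigma_j$ and zeros elsewhere. By the contraction principle, the equations

$$p_j=P_j(\mathbf 1+\delta W^Tp_{j+1}),\qquad j\ge0, \tag{4.1}$$

have a unique solution with all coordinates in $[0,2]$. Together with $\sigma_j=\bar\sigma_j$, $\eta_j=\bar\sigma_j^+$ and $\gamma_j=\langle p_j,\bar\sigma_j\rangle=\langle\pi_j,\eta_j\rangle$, it satisfies the constraints. We add rational bounds on all variables, large enough to admit this solution. This defines $\Gamma_0$ and $\Gamma$.

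For an arbitrary chain put

$$G_j=\langle p_j,\eta_j-\sigma_j\rangle+\langle\pi_j-p_j,\eta_j\rangle\ge0,\qquad E_j=\langle p_j,\sigma_j\rangle-\gamma_j .$$

Then $E_0=0$ and

$$G_j=\langle\mathbf 1,\eta_j\rangle+\delta\langle p_{j+1},\sigma_{j+1}-b\rangle-\langle p_j,\sigma_j\rangle=\delta E_{j+1}-E_j .$$

If some $G_j$ were positive, the sequence $E_j$ would grow geometrically. It is bounded, so all $G_j$ vanish.

In every coordinate, at least one of $p_j$ and $\pi_j-p_j$ is positive. Hence $\eta_j=\sigma_j^+$, and $\sigma_j=\bar\sigma_j$ by induction. Since $\bar\sigma_j$ has no zero coordinate, $G_j=0$ also gives (4.1). Finally, $E_j=0$ determines $\gamma_j$. □

**Lemma 4.2.** *Let $K$ be the set of points of $[0,1]^d$ which satisfy an enumerable list of rational affine inequalities. There are rational polytopes $\Gamma_0,\Gamma$ such that taking the first $d$ coordinates of $\xi_0$ is a bijection from the set of chains onto $K$. The chain $\xi_j(z)$ corresponding to $z\in K$ satisfies*

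$$\|\xi_j(z)-\xi_j(z')\|_\infty\le\|z-z'\|_\infty,\qquad j\ge0,\quad z,z'\in K. \tag{4.2}$$

**Proof.** Put $z_{d+1}=1$, and write each inequality as $\sum_{\nu=1}^{d+1}\ell_\nu z_\nu\le0$ with integer coefficients.

We use a counter machine. It has finitely many instructions and finitely many nonnegative integer counters, initially zero. An instruction $I$ checks whether a counter $\mu(I)$ is zero, changes each counter by $-1$, $0$ or $1$, and selects the next instruction according to the check. Each instruction also carries one of the labels *idle*, *add $z_\nu$*, *subtract $z_\nu$*, *test*.

Counter machines simulate all programs [14]. We may therefore choose one which never halts, never decreases a zero counter, and treats the listed inequalities one after another. For each inequality it executes $|\ell_\nu|$ additions or subtractions of $z_\nu$, according to the sign of $\ell_\nu$, for every $\nu$, and then one test. All its other steps are idle.

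Let $\chi_I\in\{0,1\}$ indicate the current instruction. Represent the value $n_\mu$ of counter $\mu$ by $\theta_\mu=2^{-n_\mu}$. Instruction $I$ multiplies $\theta_\mu$ by some $\lambda_{I\mu}\in\{2,1,1/2\}$. At step $j$ form the vector $\bar\sigma_j$ with the coordinates

$$2\chi_I-1,\qquad3\theta_{\mu(I)}-2-2(1-\chi_I),\qquad\lambda_{I\mu}\theta_\mu-3(1-\chi_I),$$

for all $I$ and $\mu$. These numbers are bounded and nonzero. If $\chi_I=0$, all three are negative. If $\chi_I=1$, their positive parts are $1$, the indicator of $n_{\mu(I)}=0$, and the new value of $\theta_\mu$. Thus the next values of $\chi$ and $\theta$ are linear functions of $\bar\sigma_j^+$, and $\bar\sigma_{j+1}=W\bar\sigma_j^++b$ with rational $W$ and $b$.

Lemma 4.1 gives a system with one chain, whose $j$th term contains the indicators $\chi_I$ of step $j$. Add variables $\tilde z_j\in[0,1]^{d+1}$, placed first, and $s_j\in[-1,1]$. Require $\tilde z_0=(z_1,\dots,z_d,1)$, $\tilde z_{j+1}=\tilde z_j/2$ and $s_0=0$. By (2.5) we may also require, according to the current label,

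$$\text{idle: }\ s_{j+1}=\frac{s_j}2;\qquad\text{add, subtract: }\ s_{j+1}=\frac{s_j\pm\tilde z_{j,\nu}}2;\qquad\text{test: }\ s_j\le0,\ s_{j+1}=0 .$$

Then $2^js_j$ is the sum of the terms $\pm z_\nu$ accumulated since the last test. There are at most $j$ of them. So the bound on $s_j$ is automatic, the chain is determined by $z$, and (4.2) holds. A chain exists exactly when all tests are passed, that is, when $z\in K$. □

## 5 A symmetric game as a clock

To run a chain in finite time we need infinitely many switchings which are forced by the constraints. They will come from a symmetric game with five pure strategies. Its skew-symmetric matrix $S$ is given by

$$(Sq)_l=8(q_{l+1}-q_{l-1})+35(q_{l+2}-q_{l-2}),$$

with indices $l=0,\dots,4$ taken modulo $5$. Let $\psi(q)=\max_l(Sq)_l$, and let $\Delta$ be the simplex spanned by the unit vectors $e_0,\dots,e_4$. For $s\in(0,1]$ define

$$\bar u(s)=e_{\nu\bmod5}\quad\text{if }2^{-\nu-1}<s\le2^{-\nu},\qquad\bar q(s)=\int_0^s(s-\tau)\bar u(\tau)\,d\tau .$$

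**Lemma 5.1.** *If $2^{-\nu-1}<s<2^{-\nu}$, then $\bar u(s)$ is the only maximizer of $\langle S\bar q(s),u\rangle$ over $u\in\Delta$.*

**Proof.** We have $\bar q_{l+1}(s/2)=\bar q_l(s)/4$, and $S$ commutes with cyclic shifts. It is therefore enough to consider $\nu=0$. Summing geometric series, we find

$$\bar q(1/2)=\tfrac1{2728}(21,96,112,72,40),\qquad\bar q\,'(1/2)=\tfrac1{62}(1,16,8,4,2).$$

For $s=(1+\theta)/2$, $0<\theta<1$, we have $\bar q(s)=\bar q(1/2)+\theta\bar q\,'(1/2)/2+\theta^2e_0/8$. Hence

$$248\,S\bar q(s)=\begin{pmatrix}168+504\theta\\168+252\theta-248\theta^2\\43-122\theta-1085\theta^2\\-291-1146\theta+1085\theta^2\\-88+512\theta+248\theta^2\end{pmatrix}.$$

The top entry clearly exceeds the next three. It exceeds the last one by $(1-\theta)(256+248\theta)>0$. □

The same formulas show that $0\le\psi(\bar q(s))\le3$, and that the quantities

$$q^\circ=\bar q(1),\qquad w^\circ=-\bar q\,'(1),\qquad\zeta^\circ=\int_0^1\psi(\bar q(s))\,ds=\frac{30}{31}$$

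are rational. Consider the polyhedral constraints

$$\dot q=w,\qquad\dot w=u\in\Delta,\qquad\dot\zeta\le-\psi(q). \tag{5.1}$$

**Lemma 5.2.** *On an interval $[t_0,t_0+H]$, the system (5.1) has exactly one solution $(q,w,\zeta)$ which starts at $(H^2q^\circ,Hw^\circ,H^3\zeta^\circ)$ and ends at zero. Its control is $u(t)=\bar u\big((t_0+H-t)/H\big)$.*

**Proof.** Use $s=(t_0+H-t)/H$ as the variable, and divide $q$ by $H^2$ and $\zeta$ by $H^3$. The conditions become

$$q''=u\in\Delta,\qquad\zeta'\ge\psi(q),\qquad\zeta(0)=0,\qquad\zeta(1)=\zeta^\circ,$$

with $q-\bar q$ and its derivative vanishing at $0$ and $1$. They hold for $q=\bar q$, $\zeta'=\psi(\bar q)$. For any solution, two integrations by parts and the skew-symmetry of $S$ give

$$0\ge\int_0^1\big(\psi(q)-\psi(\bar q)\big)ds\ge\int_0^1\langle\bar u,S(q-\bar q)\rangle\,ds=\int_0^1\langle\bar q,S(u-\bar u)\rangle\,ds=\int_0^1\langle S\bar q,\bar u-u\rangle\,ds .$$

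By Lemma 5.1, $u=\bar u$ almost everywhere. Then $q=\bar q$, and the boundary values of $\zeta$ force $\zeta'=\psi(\bar q)$. □

We call this solution a *clock*. Put $h_i=32^{-i}$. The clock divides its interval into consecutive *cycles* $i=0,1,\dots$, each consisting of five *phases* $l=0,\dots,4$. In phase $l$ we have $u=e_l$, and in cycle $i$ this phase has length $Hh_i2^{-l-1}$. By (2.5), linear constraints can be imposed separately in each phase.

## 6 Constraints in continuous time

We call nonempty sets $K_0,K_1,\ldots\subset[0,1]^d$ an *enumerable family* if there is an enumerable list of pairs $(i,\ell)$, with $\ell$ a rational affine function, such that

$$K_i=\{z\in[0,1]^d:\ \ell(z)\le0\text{ for all listed pairs }(i,\ell)\}.$$

We shall build a rational system which selects one point from each $K_i$.

First we merge the family into one set. For every listed pair let $|\ell|$ be the sum of the absolute values of the coefficients of $\ell$, including the constant term. Impose on $(\theta_1,\theta_2,z)\in[0,1]^{d+2}$ the inequality

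$$\ell(z)\le4|\ell|\,h_i^{-2}\,(\theta_2-2h_i\theta_1+h_i^2).$$

At $(\theta_1,\theta_2)=(h_{i'},h_{i'}^2)$ the last factor equals $(h_{i'}-h_i)^2$. This is zero for $i'=i$, and at least $h_i^2/4$ otherwise. Hence the section of the resulting set at $(h_i,h_i^2)$ is $K_i$. Let $\Gamma_0\subset\mathbb R^N$ and $\Gamma$ be the polytopes given for this set by Lemma 4.2.

**The outer clock.** Impose (5.1) on $[0,1]$ with the initial state $(q^\circ,w^\circ,\zeta^\circ)$. To enforce the terminal condition, add the state $\tau=1-t$ and bound the absolute values of all coordinates of $(q,w,\zeta)$ by $3\tau$. The clock satisfies these bounds. We call its cycles and phases *outer*. Let $J_i$ be outer phase 1 of cycle $i$. It has length $h_i/4$ and does not depend on the family $\{K_i\}$.

Let $(\kappa_0,\dots,\kappa_4)=(2,0,0,-16,0)$. Add three states which satisfy, in outer phase $l$,

$$\dot\rho_1=\kappa_l,\qquad\dot\rho_2=2\kappa_l\rho_1,\qquad\dot\rho_3=3\kappa_l\rho_2 .$$

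Then $\rho_2=\rho_1^2$ and $\rho_3=\rho_1^3$. In cycle $i$ the state $\rho_1$ rises from $0$ to $h_i$ in phase 0, remains there in phases 1 and 2, and returns to $0$ in phase 3.

**The inner clock.** Take a second set of variables $(\tilde q,\tilde w,\tilde\zeta,\tilde u)$. In outer phases 0 and 1 require

$$(\tilde q,\tilde w,\tilde\zeta)=(\rho_2q^\circ/64,\ \rho_1w^\circ/8,\ \rho_3\zeta^\circ/512).$$

In outer phase 2 require (5.1) for these variables, and in outer phases 3 and 4 require the three states to vanish. Outside outer phase 2 require $\tilde u=0$.

States are continuous, so Lemma 5.2 with $H=h_i/8$ applies to outer phase 2 of each cycle $i$. This phase is thereby divided into *inner* cycles $j=0,1,\dots$, and $\tilde u_l$ is the indicator of inner phase $l$. Add a state $r$ with $\dot r=8\sum_l\kappa_l\tilde u_l$. It equals $h_{i+j}$ in phases 1 and 2 of inner cycle $j$.

**The registers.** Add states $Z,U,V\in\mathbb R^N$ with the following conditional constraints.

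| Phase | Outer clock | Inner clock |
|---|---|---|
| 0 | $U=Z,\ V=0$ | $\dot U=0$ |
| 1 | $\dot Z=0,\ U=Z,\ V=0,\ Z\in\rho_1\Gamma_0,\ (Z_1,Z_2)=(\rho_2,\rho_3)$ | $\dot U=\dot V=0,\ \big(U,32(U+V)\big)\in r\Gamma$ |
| 2 | $\dot Z=0$ | $\dot U=\dot V=0$ |
| 3 | $U=V=0$ | $\dot U+\dot V=0$ |
| 4 | $Z=U=V=0$ | $\dot U=0,\ V=0$ |

The two inclusions are linear constraints: one multiplies the right hand sides of the inequalities defining $\Gamma_0$ and $\Gamma$ by $\rho_1$ and $r$, respectively.

Write $\hat Z=(Z_3,\dots,Z_{d+2})$. Add a control $g\in\mathbb R^d$ which equals $4\hat Z$ in outer phase 1 and vanishes in the other outer phases.

Let $B$ bound the maximum norm on $\Gamma_0$ and $\Gamma$. Choose the control bound $L\ge\max(4,256B)$ large enough to admit the clocks and the states $\tau,\rho_1,\rho_2,\rho_3,r$. All these are uniquely determined and Lipschitz. Finally, put

$$T(x)=\int_0^1\langle\mathbf 1,Z(t)+V(t)\rangle\,dt .$$

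**Theorem 6.1.** *For every enumerable family $\{K_i\}$, the rational system just described has the following properties.*

(i) *Every feasible process determines a sequence $\mathbf z=(z^0,z^1,\dots)\in\prod_iK_i$ such that $\hat Z=h_iz^i$ on $J_i$. Consequently,*

$$\int_{J_i}g\,dt=h_i^2z^i,\qquad\int_0^1g\,dt=\sum_ih_i^2z^i. \tag{6.1}$$

(ii) *Every $\mathbf z\in\prod_iK_i$ arises in this way. Among the feasible processes with a given $\mathbf z$, exactly one minimizes $T$.*

(iii) *The minimum $T_*(\mathbf z)$ satisfies*

$$|T_*(\mathbf z)-T_*(\tilde{\mathbf z})|\le3N\sum_ih_i^2\|z^i-\tilde z^i\|_\infty. \tag{6.2}$$

**Proof.** (i) Fix an outer cycle $i$, and let $h_{i+j}\xi_j$ be the value of $U$ in phase 1 of inner cycle $j$. Since $U$ is constant from $J_i$ until the first such phase, we have $Z=h_i\xi_0$ on $J_i$. Hence $\xi_0\in\Gamma_0$, and its first two coordinates are $(h_i,h_i^2)$.

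In inner phase 3 the sum $U+V$ is conserved, and $V$ vanishes at the end of this phase. Therefore the value of $U+V$ in phase 1 of inner cycle $j$ is $h_{i+j+1}\xi_{j+1}$. The inclusion in the table now says that $(\xi_j,\xi_{j+1})\in\Gamma$. Thus $\{\xi_j\}$ is a chain, and Lemma 4.2 gives $z^i\in K_i$.

(ii) Given $\mathbf z$, the chain of each outer cycle exists and is unique. It determines $Z$ and $V$ everywhere except on the *ramps*, by which we mean outer phases 0 and 3 for $Z$, and inner phases 0 and 3 for $V$. It also determines their values at the ends of each ramp. In turn, $Z$ and $V$ determine $U$ and $g$.

On an outer ramp each coordinate of $Z$ must change by at most $Bh_i$, in time at least $h_i/16$. On an inner ramp each coordinate of $V$ must change by at most $2Bh_{i+j}$, in time at least $h_{i+j}/128$. So $L$-Lipschitz interpolations exist.

For any choice of these interpolations, $U$ and $V$ tend to zero at the end of each outer phase 2, and $Z,U,V$ tend to zero as $t\to1$. The resulting functions are therefore $L$-Lipschitz on $[0,1]$, and they satisfy all constraints.

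Among the scalar $L$-Lipschitz functions on $[t_0,t_1]$ with end values $b_0,b_1$, the pointwise smallest is

$$\max\{b_0-L(t-t_0),\ b_1-L(t_1-t)\}. \tag{6.3}$$

Hence $T$ is minimal exactly when (6.3) is used for every coordinate on every ramp.

(iii) The function (6.3) changes by no more than the larger of the changes of $b_0$ and $b_1$. By (4.2), throughout outer cycle $i$ the minimizing processes for $\mathbf z$ and $\tilde{\mathbf z}$ differ by at most $h_i\|z^i-\tilde z^i\|_\infty$ in each coordinate of $Z$, and by at most twice as much in each coordinate of $V$. The cycle is shorter than $h_i$, and (6.2) follows. □

## 7 Strong convergence

A narrow corridor for the state can force the control to oscillate with full amplitude, although a corridor of zero width forces it to vanish. Consider the system

$$\dot o_1=o_2,\qquad\dot o_2=12o_3,\qquad\dot o_3=2\omega,\qquad|\omega|\le1. \tag{7.1}$$

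**Lemma 7.1.** *Let $\gamma=H/(2m)$, where $m\in\{1,2,\dots,\infty\}$. On an interval of length $H$, the system (7.1) has exactly one solution with $|o_1|\le\gamma^3$ and with $o=(\gamma^3,0,-\gamma)$ at both ends. Almost everywhere, $|\omega|=1$ if $m<\infty$, and $\omega=0$ if $m=\infty$.*

**Proof.** If $m=\infty$, then $o_1\equiv0$, and hence $o\equiv0$ and $\omega=0$. Let $m<\infty$, and let the interval start at $0$. By Taylor's formula,

$$o_1(\gamma)=-5\gamma^3+12\int_0^\gamma(\gamma-t)^2\omega(t)\,dt\le-\gamma^3 .$$

The constraint requires equality, so $\omega=1$ on $[0,\gamma]$. Then $o_1(t)=\gamma^3-6\gamma t^2+4t^3$ decreases from $\gamma^3$ to $-\gamma^3$, and $o(\gamma)=-o(0)$. The argument repeats with alternating signs. After $2m$ repetitions we reach $o(H)=o(0)$. □

**Theorem 7.1.** *There are rational $c,C,D,M$ and rational vectors $y^{(0)},y^{(1)},y^{(2)}$ with the following properties. For every $a\in[0,1]$, the problem (2.1)–(2.3) with*

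$$y_0=y^{(0)}+ay^{(1)}+a^2y^{(2)}$$

*has exactly one solution $x^*(a)$. Moreover:*

(i) *for every $a\in[0,1]$, and in particular for the rational problem with $a=0$, no computable sequence converges in measure to the optimal control;*

(ii) *the map $a\mapsto x^*(a)$ has no regularizing algorithm.*

**Proof.** *Step 1: the sets $K_i$.* Call a scalar step function *$i$-large* if its absolute value exceeds $1/2$ on more than half of $J_i$. For rational step functions this property is decidable. For $i\ge1$ put

$$m_i=1+\text{the number of times that program }i\text{ prints an }i\text{-large function}.$$

The value $\infty$ is allowed. The list of pairs of positive integers $(i,m)$ with $m\le m_i$ is enumerable. Let $m_0=m_0(a)$ be the denominator of $a$ in lowest terms, and let $m_0=\infty$ if $a$ is irrational.

Write $\alpha_m=1/(8m)$ and $\alpha_\infty=0$, and take $d=4$. For $i\ge1$ define $K_i\subset[0,1]^4$ by

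$$z_3=z_4=0,\qquad z_1\le\alpha_m,\quad z_2\le h_i^2\alpha_m^3\quad\text{for all positive integers }m\le m_i .$$

The set $K_0$ will not depend on $a$. For $m\ge2$ let $d_m(\theta)$ be the distance from $\theta$ to the finite set of fractions in $[0,1]$ with denominator less than $m$. Define $K_0\subset[0,1]^4$ by $z_1\le\alpha_1$, $z_2\le\alpha_1^3$ and the inequalities

$$\max\{z_1-\alpha_m,\ z_2-\alpha_m^3\}\le\frac{z_4-2\theta z_3+\theta^2}{d_m(\theta)^2}, \tag{7.2}$$

for all $m\ge2$ and all rational $\theta$ with $d_m(\theta)>0$.

At $(z_3,z_4)=(a,a^2)$ the right hand side of (7.2) equals $(a-\theta)^2/d_m(\theta)^2$. If $m>m_0(a)$, it is at least $1$, and (7.2) is void. If $m\le m_0(a)$, its infimum over $\theta$ is zero. Hence the section of $K_0$ at $(a,a^2)$ is $[0,\alpha_{m_0}]\times[0,\alpha_{m_0}^3]$.

The sets $K_i$ form an enumerable family. We take the system of Theorem 6.1.

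*Step 2: the problem.* Add two constant states $b_1,b_2$ with the initial values $a,a^2$. In outer phase 1 require

$$|\hat Z_3-b_1|\le2(1-\rho_1),\qquad|\hat Z_4-b_2|\le2(1-\rho_1).$$

These constraints are void on $J_i$ for $i\ge1$. On $J_0$ they say that $(z^0_3,z^0_4)=(a,a^2)$. Thus in every cycle the last two coordinates of $z^i$ are fixed, and the first two range over the rectangle

$$[0,\alpha_{m_i}]\times[0,h_i^2\alpha_{m_i}^3].$$

Let $\bar z^i$ be the point corresponding to its upper right corner.

Next add the states $o=(o_1,o_2,o_3)$ and the control $\omega$. In outer phase 1 require (7.1) and $|o_1|\le\hat Z_2$. In the other outer phases require

$$o=(\hat Z_2,0,-\hat Z_1),\qquad\omega=0 .$$

The cost is

$$f(x)=-\int_0^1(g_1+g_2)\,dt+\frac1{6N}\,T(x).$$

All data are rational, except possibly the initial values $a$ and $a^2$.

*Step 3: the solution.* Consider a process of Theorem 6.1 with $\mathbf z=\bar{\mathbf z}$. On $J_i$ it has

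$$\hat Z_1=\gamma_i,\qquad\hat Z_2=\gamma_i^3,\qquad\text{where }\gamma_i=\frac{h_i}{8m_i}=\frac{|J_i|}{2m_i}.$$

By Lemma 7.1 it has exactly one feasible extension to the variables $o,\omega$. The control bound is respected, because $\|\dot o\|_\infty\le2$ on $J_i$, while elsewhere $o$ copies coordinates of $\hat Z$. For this extension, almost everywhere on $J_i$,

$$|\omega|=1\quad\text{if }m_i<\infty,\qquad\omega=0\quad\text{if }m_i=\infty. \tag{7.3}$$

Let $x^*(a)$ be the extension of the process which minimizes $T$ for $\bar{\mathbf z}$. For any feasible $x$ with the sequence $\mathbf z$, the differences $\bar z^i-z^i$ are nonnegative and vanish in the last two coordinates. Therefore (6.1) and (6.2) give

$$f(x)-f(x^*(a))\ge\frac12\sum_ih_i^2\|z^i-\bar z^i\|_\infty+\frac1{6N}\big(T(x)-T_*(\mathbf z)\big).$$

Both terms on the right are nonnegative, and they vanish together only for $x=x^*(a)$. So $x^*(a)$ is the unique solution.

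*Step 4: proof of* (i). Suppose that a computable sequence converges in measure to the optimal control. Its coordinates $\omega^k$ corresponding to $\omega$ are printed by some program $i\ge1$.

If $m_i<\infty$, then by (7.3) all but finitely many $\omega^k$ are $i$-large, and so $m_i=\infty$. If $m_i=\infty$, then by (7.3) only finitely many $\omega^k$ are $i$-large, and so $m_i<\infty$. Both cases are impossible.

*Step 5: proof of* (ii). Since $|J_0|=1/4$, relation (7.3) with $i=0$ gives

$$\|x^*(a)-x^*(a')\|\ge\tfrac12\quad\text{for irrational }a\text{ and rational }a'. \tag{7.4}$$

Suppose that (2.4) holds. Let $Q_k$ be the set of irrational $a\in[0,1]$ for which the supremum in (2.4) is at most $1/5$ for all $\delta\le1/k$. These sets cover the irrational points of $[0,1]$. By Baire's theorem, some $Q_k$ is dense in an open subinterval.

Take a rational $a'$ in this subinterval, and $\delta\le1/k$ such that $\|R_\delta(a')-x^*(a')\|\le1/5$. Then take $a\in Q_k$ with $|a-a'|\le\delta$. We have $\|R_\delta(a')-x^*(a)\|\le1/5$ as well, which contradicts (7.4). □

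**Remark 7.1.** For this problem the modified aggregation method of [13, Theorem 4.3] gives uniform convergence of the trajectories and weak convergence of the controls. For rational $a$, Theorem 3.1(ii) shows that $x^{l,k(l)}$ converges strongly whenever $k(l)$ grows fast enough. By Theorem 7.1, no program can produce such a function $k(l)$, even if it inspects the iterates while running.

## 8 Convergence to a point

We now allow many solutions and ask only for weak convergence to one of them.

**Theorem 8.1.** *There is a feasible rational problem (2.1)–(2.3) such that no computable sequence converges weakly to an element of $X^*$.*

**Proof.** For $i\ge1$ run program $i$ and maintain a counter $m$, initially zero. Whenever the program prints a scalar rational step function $\varphi$, calculate the rational number

$$\lambda=h_i^{-2}\int_{J_i}\varphi\,dt .$$

Increase $m$ by one if $m$ is even and $\lambda<1/3$, or if $m$ is odd and $\lambda>2/3$. Let $m_i\le\infty$ be the supremum of the values of the counter, and put $m_0=0$.

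For $s\in[0,1]$ define the affine functions

$$G_m(s)=1-2^{-m}+2^{-m-1}\cdot\begin{cases}s,&m\text{ even},\\1-s,&m\text{ odd}.\end{cases}$$

They satisfy $0\le G_m\le G_{m+1}\le1$. The sets

$$K_i=\{z\in[0,1]^2:\ z_2\ge G_m(z_1)\text{ for all integers }0\le m\le m_i\}$$

form an enumerable family. Take the system of Theorem 6.1 with the cost

$$f(x)=\int_0^1g_2\,dt=\sum_ih_i^2z_2^i .$$

A feasible process is optimal exactly when each $z^i$ minimizes $z_2$ over $K_i$. If $m_i$ is finite, the largest of the functions $G_m$ in the definition of $K_i$ is $G_{m_i}$. Hence every solution satisfies

$$z_1^i=0\quad\text{if }m_i\text{ is finite and even},\qquad z_1^i=1\quad\text{if }m_i\text{ is finite and odd}. \tag{8.1}$$

Suppose that a computable sequence converges weakly to a solution. Its coordinates corresponding to $g_1$ are printed by some program $i$. By (6.1), the associated numbers $\lambda$ converge to $z_1^i$. A convergent sequence cannot be infinitely often below $1/3$ and infinitely often above $2/3$, so $m_i$ is finite.

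If $m_i$ is even, then eventually $\lambda\ge1/3$. If $m_i$ is odd, then eventually $\lambda\le2/3$. Both alternatives contradict (8.1). □

**Remark 8.1.** Take the problems of Theorem 7.1, with $a=0$, and of Theorem 8.1 side by side, and add their costs. On the resulting problem no computable sequence approaches $X^*$ in norm, and none converges weakly to a point of $X^*$. By Remark 2.2, its constraints can be taken to be $\|y(t)\|_\infty\le1$ and $\|v(t)\|_\infty\le1$.

## 9 Conclusions

For rational time-invariant linear control problems with bounded polyhedral constraints, weak convergence to the solution set is attainable whenever the problem is feasible. Strong convergence is attainable with two successive limits, and with one limit if a Lagrange multiplier exists. Without additional assumptions, no algorithm can guarantee strong convergence, even to a unique solution, and none can guarantee that its iterates converge weakly to a solution. The two restrictions in the convergence theorem for constraint aggregation thus belong to the problems themselves.

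Our examples contain a universal machine, and we have not tried to make their dimension small. It remains open in which dimension these phenomena first appear, and whether they occur in finitely described multistage stochastic programs.
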